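# How many factors does real-to-integer strong stabilization need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real-to-integer (RTI) method of Faruqi and Chatterjee obtains a stable stabilizing controller for a single-input single-output (SISO) plant from a product of factors $\left(\frac{s+a}{s+b}\right)^m$, with $a,b>0$ and $m$ an integer. For a plant with $q$ finite right half plane zeros it uses about $q$ factors, and it covers relative degrees $k\le2$. We determine how many factors are needed when the exponents may be arbitrarily large.

For stabilization with a prescribed coprime factorization, at any relative degree, the worst-case number is exactly $\lfloor Q/2\rfloor+1$, where $Q=q+\max(k-1,0)\ge1$. Good sensitivity costs much more. Consider strongly stabilizable plants of relative degree one, with no imaginary poles and at most $q\ge4$ finite right half plane zeros, all satisfying $\operatorname{Re}z\ge\zeta|z|>0$. Let $\gamma$ be the infimal sensitivity peak over stable controllers. For $0<\varepsilon\le1$, the worst-case number of factors needed to approach $\gamma^{1+\varepsilon}$ is $q^{3/2}/(\zeta\sqrt\varepsilon)$, up to absolute constants. We also give fifth order plants for which $\gamma$ stays bounded while the best peak with any fixed number of factors grows at least exponentially in $1/\zeta$.

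**Keywords:** SISO, strong stabilization, sensitivity, lower bounds

## 1 Introduction

A plant is *strongly stabilized* when the controller that stabilizes it is itself stable. Youla *et al.* [2] showed that this is possible exactly when the plant has the parity interlacing property (PIP): any two real non-negative zeros, infinity included, enclose an even number of real poles. Constructions appear in textbooks [3], and Gündeş and Özbay [5] give explicit controllers for special classes of plants. Smith and Sondergeld [4] showed that the necessary controller order can be arbitrarily high. Ganesh and Pearson [6] found the least sensitivity peak available to stable controllers by applying Nevanlinna-Pick interpolation to a logarithm. Their optimal controller is generally irrational, and Gumussoy and Özbay [7] discuss suboptimal and rational substitutes.

Faruqi and Chatterjee [1] proposed the elementary RTI method, which builds the controller from

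$$U(s)=\prod_{j=1}^r\left(\frac{s+a_j}{s+b_j}\right)^{m_j},\qquad a_j,b_j>0,\quad m_j\in\mathbb Z. \tag{1}$$

They solve linear equations for real exponents, and then move the $a$'s and $b$'s until the exponents are integers. With $q\ge1$ finite right half plane zeros, they use $q$ factors at relative degree 0 or 1, and $q+2$ factors at relative degree 2. Higher relative degrees are left open.

The number $r$ is the basic resource of this method: it counts the different first order sections, and the numerical search runs over $2r$ parameters. We ask how small it can be. For stability alone, about half the number used in [1] is both sufficient and necessary, and the restriction on relative degree can be removed (Theorems 1 and 2). For nearly optimal sensitivity at relative degree one, the number used in [1] is too small in the worst case by a factor of order $\sqrt q$, even for real zeros, and by more for lightly damped zeros (Theorems 3 to 6).

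Bounds on controller order, such as those of [4], do not answer these questions, because a single factor can have any order. We know of no earlier lower bounds on $r$. For the same reason, our upper bounds say nothing about order.

## 2 Motivation for counting factors

Each factor in Eq. (1) has two continuous parameters, so one may hope that it can meet two interpolation conditions.

**Example 1.** The plant $P=1/((s-1)(s+1)^3)$ has relative degree four. Write $P=N/D$, with $D=(s-1)/(s+1)$ and $N=1/(s+1)^4$, and take

$$U=\left(\frac{s+1}{s+5}\right)^{5}\left(\frac{s+13/3}{s+7/3}\right)^{9}.$$

Apart from a common multiplier $(-1)^{l-1}/l$, the coefficients of $s^{-l}$ in $\ln U$ and $\ln D$ are

$$5(1-5^l)+9\left((13/3)^l-(7/3)^l\right)\quad\text{and}\quad(-1)^l-1.$$

Both equal $-2,0,-2$ for $l=1,2,3$. Hence $U-D=O(s^{-4})$, and $C=(U-D)/N$ is a proper, stable, stabilizing controller. Two factors have met three conditions. ∎

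Sensitivity behaves differently, for the following informal reason. A bound on the sensitivity peak is a one-sided bound on $\ln|U(i\omega)|$. The optimal solutions of [6] put sharp spikes on the permitted side. A few factors with real $a$'s and $b$'s cannot make a sharp spike, however large their exponents are. Section 5 makes this precise.

## 3 Background theory

Transfer functions are real and rational, "stable" includes proper, and RHP means the closed right half plane. The plant $P$ satisfies the PIP. It has relative degree $k$ and finite RHP zeros $z_1,\dots,z_q$, listed with multiplicity. We put

$$Q=q+\max(k-1,0).$$

The factorizations considered are those of [1]:

$$D=\pm d/\theta,\qquad N=PD.$$

Here $d$ is the monic polynomial whose roots are the RHP poles of $P$, and $\theta$ is any monic Hurwitz polynomial of the same degree. The sign is plus, except that for a biproper plant it is chosen to make $D$ positive at the rightmost real RHP zero, if there is one. By the PIP, $D$ is then positive at every real RHP zero.

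A *unit* is a stable function with a stable inverse. The stable stabilizing controllers are exactly the functions $C=(U-D)/N$, where $U$ is a unit and $U-D$ vanishes at the RHP zeros of $N$, counting multiplicities and infinity [3]. The sensitivity is $S=1/(1+PC)=D/U$.

**Definition 1.** An *$r$-factor design* is such a controller with $U$ of the form (1). Zero exponents are allowed.

**Definition 2.** The *data* of a function are its $q$ Taylor coefficients at the $z_i$, of orders less than the multiplicities. A *branch of $\ln D$* is a choice of logarithm near each $z_i$ that is real at real zeros and conjugate at conjugate zeros.

**Definition 3.** For $0<\zeta\le1$, the class $\mathcal P(q,\zeta)$ consists of the strongly stabilizable plants of relative degree one that have no imaginary poles and at most $q$ finite RHP zeros, all with $\operatorname{Re}z\ge\zeta|z|>0$. For such a plant:

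- $\gamma(P)$ is the infimum of $\|S\|_\infty$ over all stable stabilizing controllers;
- $\gamma_r(P)$ is the infimum over all $r$-factor designs *and all choices of $\theta$*, taken as $\infty$ if there is no such design.

Both numbers are at least 1, since $S(\infty)=1$. These plants have an *all-pass* factorization, in which $|D(i\omega)|=1$ and $|D|\le1$ on the RHP.

The symbols $c_1,c_2,\dots$ denote positive absolute constants, and $\lesssim$ hides such a constant. Integrals without limits are over $\mathbb R$. For $\operatorname{Re}z>0$, the Poisson kernel is

$$p_z(\omega)=\frac{\operatorname{Re}z}{\pi|i\omega-z|^2}.$$

We use the Bernstein-Szegő inequality for rational functions; see [8] and [9, Section 7.1].

**Lemma 1.** *Let $\operatorname{Re}\eta_j>0$ and $f(\omega)=g(\omega)/\prod_{j=1}^n|i\omega-\eta_j|^2$, where $g$ is a real polynomial of degree at most $2n$. Put $\beta=2\pi\sum_jp_{\eta_j}$. Then $f'^2+\beta^2f^2\le\beta^2\sup_{\mathbb R}f^2$ on $\mathbb R$.*

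If $0\le f\le H$, applying this to $2f-H$ gives

$$\left|\sqrt{f(\omega)}-\sqrt{f(\omega_0)}\right|\le\frac{\sqrt H}{2}\left|\int_{\omega_0}^{\omega}\beta\right|. \tag{2}$$

## 4 New theory

### 4.1 The conditions on $U(s)$ as moments

For $U$ as in Eq. (1),

$$\ln U(s)=\int\frac{\xi(t)}{s+t}\,dt,\qquad \xi=\sum_jm_j\left(\mathbf 1_{(0,a_j)}-\mathbf 1_{(0,b_j)}\right).$$

We obtain a design if $\ln U$ has the data of a branch of $\ln D$ and, when $k\ge2$, the same coefficients of $s^{-1},\dots,s^{-(k-1)}$ at infinity.

These $Q$ conditions prescribe the integrals of $\xi$ against $(t+z_i)^{-l}$, for $l$ from 1 up to the multiplicity of $z_i$, and against $1,t,\dots,t^{k-2}$. By partial fractions, those functions form a basis of

$$\{f\rho:\ f\text{ a polynomial},\ \deg f<Q\},\qquad \rho(t)=\prod_{i=1}^q\frac1{t+z_i}.$$

Note that $\rho>0$ on $(0,\infty)$. The conditions therefore read

$$\sum_{j=1}^rm_j\int_{b_j}^{a_j}f\rho\,dt=\ell(f)\qquad(\deg f<Q), \tag{3}$$

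for a linear functional $\ell$. By conjugate symmetry, $\ell$ is real on real polynomials.

**Remark 1.** Equation (3) is linear in the exponents at every relative degree.

### 4.2 Half as many factors suffice

**Theorem 1.** *Every strongly stabilizable plant, with any choice of $\theta$, has a design with $r=\lfloor Q/2\rfloor+1$ factors. All the $a$'s and $b$'s can be placed in any prescribed open subinterval of $(0,\infty)$.*

As in [1], integer exponents will come from the implicit function theorem. The new step is to nest all the pairs $(a_j,b_j)$ around one point.

**Proof:** If $\ell=0$, take $U=1$. Otherwise, since $2r-1\ge Q$, extend $\ell$ to real polynomials of degree at most $2r-2$. The polynomials $(t-t_0)^{2r-2}$, with $t_0$ in the prescribed interval, span that space. So we can choose $t_0$ such that the numbers $\lambda_l=\ell((t-t_0)^l)$ satisfy $\lambda_{2r-2}\ne0$. Put

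$$a_j=t_0+h\alpha_j,\qquad b_j=t_0+h\beta_j,\qquad x_j=m_jh^{2r-1}.$$

For small $h>0$, Eq. (3) follows from

$$\sum_{j=1}^rx_j\int_{\beta_j}^{\alpha_j}u^l\rho(t_0+hu)\,du=h^{2r-2-l}\lambda_l,\qquad0\le l\le2r-2. \tag{4}$$

This system is smooth at $h=0$. There, set $\alpha_j=j$ and $\beta_j=-j$. The equations with odd $l$ hold by symmetry. Those with even $l$ form a Vandermonde system for the numbers $jx_j$, with nodes $j^2$. Its solution $x^0$ has $jx_j^0$ equal to a nonzero constant divided by $\prod_{i\ne j}(j^2-i^2)$. Thus no $x_j^0$ is zero.

At this solution, the derivatives of Eq. (4) with respect to the $\alpha_j$ and $\beta_j$ are nonzero multiples of the vectors $(1,u,\dots,u^{2r-2})$ at $u=\pm1,\dots,\pm r$. These vectors span $\mathbb R^{2r-1}$. Hence Eq. (4) has a solution with $(\alpha_j,\beta_j)$ near $(j,-j)$ for *every* $(x,h)$ near $(x^0,0)$.

Finally, take $h>0$ small and let $m_j$ be an integer nearest to $x_j^0h^{1-2r}$. Then $|x_j-x_j^0|\le h^{2r-1}$, so such a solution exists, and its $a$'s and $b$'s lie in the prescribed interval. ∎

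### 4.3 No further saving is possible

**Theorem 2.** *Let $Q\ge1$. Suppose that $P$ has exactly one RHP pole $p>0$, which is simple, and that its finite RHP zeros are real and greater than $p$. Write $D=(s-p)/(s+\vartheta)$. For any $\vartheta>0$, every design has at least $Q/2$ factors. If $\vartheta\le p$, every design has at least $\lfloor Q/2\rfloor+1$ factors.*

**Proof:** For real $s>p$ we have $\ln D(s)=-\int_{-p}^{\vartheta}dt/(s+t)$. Both $\ln U$ and $\ln D$ are real there, so no choice of branch arises, and every design satisfies

$$\int\left(\xi+\mathbf 1_{(-p,\vartheta)}\right)f\rho\,dt=0\qquad(\deg f<Q). \tag{5}$$

Here $\rho>0$ on $[-p,\infty)$.

We count sign changes, as is usual in moment problems [10]. The step function in Eq. (5) equals 1 on $(-p,0)$ and has at most $2r+2$ jumps. It therefore has at most $2r$ sign changes. If $2r<Q$, a polynomial $f$ with the same sign changes contradicts Eq. (5). So $2r\ge Q$.

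Now suppose that $2r=Q$ and $\vartheta\le p$. Choose $0<t_1<\dots<t_{2r}$ that include all the $a$'s and $b$'s. By counting dimensions, some nonzero real $f$ of degree at most $2r-1$ satisfies $\int_{t_j}^{t_{j+1}}f\rho\,dt=0$ for all $j$. Then $\int\xi f\rho\,dt=0$.

This $f$ has a root in each of the $2r-1$ intervals, so all its roots are positive. It follows that $f$ has one sign on $[-p,0]$, and that $|f(-t)|\rho(-t)>|f(t)|\rho(t)$ for $0<t\le p$. Hence $\int_{-p}^{\vartheta}f\rho\,dt\ne0$, contradicting Eq. (5). ∎

**Remark 2.** Such plants exist for every $q$ and $k$ with $Q\ge1$. Thus Theorem 1 gives the exact worst case for a prescribed factorization. Optimizing the factorization lowers that worst case by at most one.

### 4.4 From logarithms to controllers

We now turn to sensitivity. The next lemma lets us work with rational logarithms. Its last step is the large-exponent limit of [1].

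**Lemma 2.** *Let $P\in\mathcal P(q,\zeta)$ have exactly $q$ finite RHP zeros, let $D$ be all-pass, and let $A\ge0$. Suppose that stable rational functions $L_1,L_2,\dots$ satisfy $\operatorname{Re}L_n(i\omega)\ge-A$, and that their data converge to those of a branch of $\ln D$. Then $\gamma(P)\le e^A$. If each $L_n$ has at most $J$ poles, counting multiplicity, and these are all real, then $\gamma_{J+q+1}(P)\le e^A$.*

**Proof:** Replace $L_n$ by the strictly proper function $L_n-L_n(\infty)s/(s+T)$, with $T$ large. The change is small on any bounded part of the RHP. At high frequencies the new real part is close to a number between $0$ and $L_n(\infty)$. So we can keep the convergence of the data, with real part at least $-A-o(1)$ as $n\to\infty$. In the real-pole case, a further uniformly small perturbation makes the poles simple.

The sums $\sum_{j=1}^qx_j/(s+j)$, with real $x_j$, realize every conjugate-symmetric set of data exactly once, because their numerators have degree less than $q$. Add such a sum, of size $o(1)$, to make the data exact.

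We now have $L=\sum_jR_j$ with $\operatorname{Re}L\ge-A-o(1)$, where the $R_j$ are stable and strictly proper, and $R_j=x_j/(s+j)$ for $j\le q$. In the real-pole case we can use at most $J+q+1$ terms, each of the form $x_j/(s+b_j)$.

Fix $n$, and for large integers $m$ consider the unit

$$U=\prod_j(1+R_j/m)^m.$$

The data of $\ln U$ depend smoothly on $1/m$ and on $x_1,\dots,x_q$. At $1/m=0$ they are the data of $L$, and their derivative with respect to these $x$'s is invertible. By the implicit function theorem, changes in the $x$'s that tend to zero as $m\to\infty$ make the data exact again. Also $U(\infty)=1$, and $\ln U\to L$ uniformly on the RHP.

Since $\|S\|_\infty=\sup_\omega1/|U(i\omega)|$, both claims follow on letting $m\to\infty$ and then $n\to\infty$. ∎

### 4.5 Enough factors for nearly optimal sensitivity

Let $P\in\mathcal P(q,\zeta)$ have exactly $q\ge1$ finite RHP zeros. Define

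$$w=\frac1q\sum_ip_{z_i},\qquad\langle f\rangle=\int fw\,d\omega,\qquad\mathcal U=\left\{\frac{f(\omega^2)}{w(\omega)\prod_i(\omega^2+z_i^2)}:\ f\text{ a real polynomial},\ \deg f<q\right\}.$$

The space $\mathcal U$ consists of bounded even functions and contains the constants. It has two useful properties.

First, if $G$ is analytic on the RHP and at infinity, and real on the positive axis, then

$$\langle u\operatorname{Re}G(i\omega)\rangle=0\ \text{ for all }u\in\mathcal U\quad\Longrightarrow\quad G\text{ has zero data}. \tag{6}$$

To see this, differentiate the Poisson formula $G(z)/z=\pi^{-1}\int\operatorname{Re}G(i\omega)\,(\omega^2+z^2)^{-1}d\omega$ at the $z_i$. The resulting kernels lie in the complex span of $w\,\mathcal U$.

Second,

$$\sup u\le q\langle u\rangle\qquad\text{for non-negative }u\in\mathcal U. \tag{7}$$

Indeed, spectral factorization gives $uw=|F(i\omega)|^2$, where $F=g/\prod_i(s+z_i)$ and $\deg g<q$. The space of such $F$ has the Takenaka-Malmquist orthonormal basis

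$$e_j=\frac{\sqrt{\operatorname{Re}z_j/\pi}}{s+\bar z_j}\prod_{i<j}\frac{s-z_i}{s+\bar z_i},\qquad|e_j(i\omega)|^2=p_{z_j}(\omega).$$

Cauchy-Schwarz gives $uw\le\langle u\rangle\sum_j|e_j|^2=\langle u\rangle qw$.

We also need real-pole functions that concentrate where a given $u$ is small. Appendix A constructs them.

**Lemma 3.** *For each integer $M\ge1/\zeta$ there is a product $\Pi_*(\omega)$ of at most $30Mq$ terms $\omega^2+t^2$, with $t>0$, that has the following property. Let $\mathcal K$ be the convex cone of bounded, even, non-negative rational functions with denominator $\Pi_*$. For every $u\in\mathcal U$ with $\inf u=0$, some nonzero $v\in\mathcal K$ satisfies*

$$\langle uv\rangle\le\frac{c_1}{(\zeta M)^2}\,\langle v\rangle\sup u.$$

**Theorem 3.** *If $0<\varepsilon\le1$ and $r\ge c_2\,q^{3/2}/(\zeta\sqrt\varepsilon)$, then $\gamma_r(P)\le\gamma(P)^{1+\varepsilon}$ for every $P\in\mathcal P(q,\zeta)$.*

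**Proof:** Use the all-pass $D$. If there are no finite RHP zeros, $U=1$ is optimal. Otherwise we may assume that there are exactly $q$.

Take $A>\ln\gamma(P)$, and a stable stabilizing controller with $\|S\|_\infty<e^A$ and unit $U_0$. Put $v_0=A+\ln|U_0(i\omega)|$. Then $v_0>0$. Since $|U_0(z_i)|=|D(z_i)|\le1$, we also have $\langle v_0\rangle\le A$.

Let $M$ be the least integer with $M\ge1/\zeta$ and $c_1q/(\zeta M)^2\le\varepsilon/3$. Then $M\lesssim\sqrt q/(\zeta\sqrt\varepsilon)$. We claim that some $v\in\mathcal K$ satisfies

$$\langle uv\rangle=\langle u(v_0+\varepsilon A)\rangle\qquad\text{for all }u\in\mathcal U. \tag{8}$$

If not, separation in the finite-dimensional dual of $\mathcal U$ gives a nonzero $u\in\mathcal U$ such that

$$\langle uv\rangle\ge0\ \text{ for all }v\in\mathcal K,\qquad\langle u(v_0+\varepsilon A)\rangle\le0.$$

The second inequality shows that $\mu=-\inf u$ is positive. Apply Lemma 3 and Eq. (7) to $u+\mu$. For the resulting $v$,

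$$\mu\langle v\rangle\le\langle(u+\mu)v\rangle\le\frac\varepsilon3\left(\langle u\rangle+\mu\right)\langle v\rangle.$$

Therefore $\varepsilon\langle u\rangle\ge2\mu$. This gives $\langle u(v_0+\varepsilon A)\rangle\ge-\mu A+2\mu A>0$, a contradiction.

By partial fractions, the $v$ in Eq. (8) is $\operatorname{Re}G(i\omega)$ for a stable $G$ with at most $30Mq$ poles, all real. By Eqs. (6) and (8), $L=G-(1+\varepsilon)A$ has the data of $\ln U_0$, which are those of a branch of $\ln D$. Moreover, $\operatorname{Re}L\ge-(1+\varepsilon)A$.

Lemma 2 now gives $\gamma_r(P)\le e^{(1+\varepsilon)A}$ for $r\ge32Mq$. Let $A$ decrease to $\ln\gamma(P)$. ∎

### 4.6 A few factors cannot make a spike

The lower bounds rest on the following inequality, which is independent of the sizes of the coefficients.

**Lemma 4.** *Let $g(y)=g_0+\sum_j\mu_j\ln(y^2+\tau_j^2)$ be a finite sum with real coefficients and $\tau_j>0$. Let*

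$$\Lambda\ge3+\sum_j\frac2{\tau_j},\qquad I=\int\frac{|g|\,dy}{1+y^2}.$$

*Then*

$$|g(y)|\le9\Lambda I(1+y^2),\qquad|g''(y)|\le72\Lambda^3I(1+y^2).$$

*In particular, the set $|y|>1/(36\Lambda)$ contributes at least half of $I$.*

**Proof:** Write $\|f\|=\sup|f(y)|/(1+y^2)$. Lemma 1 applies to the rational function $R=g'/(1+y^2)$, with $\beta\le\Lambda-1$. Since

$$\frac{g''}{1+y^2}=R'+\frac{2y}{1+y^2}R,$$

we get $\|g''\|\le\Lambda\|g'\|$.

For $|t|\le1/3$ we have $1+(y+t)^2\le1.4(1+y^2)$. Taylor's formula with step $1/\Lambda$, as in Landau's inequality, therefore gives

$$\|g'\|\le2.4\Lambda\|g\|+\frac{0.7}{\Lambda}\|g''\|\le2.4\Lambda\|g\|+0.7\|g'\|.$$

Thus $\|g'\|\le8\Lambda\|g\|$. The function $|g|/(1+y^2)$ has maximum $\|g\|$ and Lipschitz constant at most $9\Lambda\|g\|$, so $I\ge\|g\|/(9\Lambda)$. All the claims follow. ∎

## 5 Examples that need many factors

### 5.1 A common construction

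We use the band-pass substitution

$$\sigma=\frac{s+1/s}{2\zeta},\qquad X=\frac{1-\sigma}{1+\sigma}=-\frac{s^2-2\zeta s+1}{s^2+2\zeta s+1}.$$

The RHP corresponds to $|X|\le1$, and $s=\infty$ corresponds to $X=-1$. On the imaginary axis we write $\sigma=i\Omega$. Normalized arc length on $|X|=1$ is then $d\Omega/(\pi(1+\Omega^2))$.

Let $B$ be a real finite Blaschke product with $B(0)>0$ and $B(-1)=1$. Then $D=B(X(s))=d/\theta_0$ is all-pass, with $d$ and $\theta_0$ monic of degree $2\deg B$. For $n\ge1$, define

$$P(s)=\frac{(s^2-2\zeta s+1)^n\,(s+1)^{\deg d-2n-1}}{d(s)}. \tag{9}$$

Since $D$ is positive at all RHP zeros of $P$, infinity included, $P$ belongs to $\mathcal P(2n,\zeta)$.

**Lemma 5.** *Take any stable stabilizing controller for the plant (9), and put $A'=\ln\|S\|_\infty$. There is a function $F$, analytic on $|X|\le1$, whose real part $v(\Omega)$ on $|X|=1$ is non-negative, and such that*

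$$F=A'+\ln B(X)+O(X^n)\qquad(X\to0). \tag{10}$$

*If the controller is an $r$-factor design, with any $\theta$, then $v=g+e$, where*

$$g=g_0+\sum_{j=1}^{2r}\mu_j\ln(\Omega^2+\tau_j^2),\qquad\tau_j\ge\frac1\zeta,\qquad\int\frac{|e|\,d\Omega}{1+\Omega^2}\le E:=c_3\deg B.$$

**Proof:** The function $H=D/S$ is a unit. It satisfies $|H|\ge e^{-A'}$ on the imaginary axis, and $H=B(X)+O(X^n)$ near the finite RHP zeros of $P$.

The product $H(s)H(1/s)$ is invariant under $s\mapsto1/s$, so it is a real rational function of $X$. It has no zeros or poles in $|X|\le1$, and it equals $B(X)^2+O(X^n)$. Thus we may take

$$F=A'+\tfrac12\ln\left(H(s)H(1/s)\right).$$

For a design, $H=U\theta/\theta_0$. We use the identity

$$(s+t)(1/s+t)=2\zeta t\,(\sigma+\tau),\qquad\tau=\frac{t+1/t}{2\zeta}.$$

The factors of $U$ have $t>0$, and hence $\tau\ge1/\zeta$. They make up $g$, into which we also absorb all constants.

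The remainder $e$ consists of $4\deg B$ terms $\pm\frac12\ln|(i\Omega+\tau)/(1+\tau)|$, with $\operatorname{Re}\tau>0$. Each such logarithm is at most $\ln(1+|\Omega|)$, and has integral zero against $d\Omega/(1+\Omega^2)$ by Poisson's formula. So the integral of its absolute value is bounded by an absolute constant. ∎

### 5.2 Fifth order plants with an unbounded loss

**Theorem 4.** *There is an absolute constant $\alpha>1$ such that the plants*

$$P_\zeta(s)=\frac{(s^2-2\zeta s+1)^2}{(s+1)(s^2-2\alpha\zeta s+1)^2}\in\mathcal P(4,\zeta),\qquad0<\zeta\le1,$$

*satisfy, for every $r\ge1$,*

$$\gamma(P_\zeta)\le c_4,\qquad\ln\gamma_r(P_\zeta)\ge\frac{c_5}{r\zeta}-c_6.$$

**Proof:** This is Eq. (9) with

$$n=2,\qquad B=\left(\frac{X+\delta}{1+\delta X}\right)^2,\qquad\alpha=\frac{1+\delta}{1-\delta}.$$

Here $E=2c_3$. Fix $\delta\in(0,1)$ so that $\pi(1/\delta-\delta)=E+1$. We have

$$\ln B=2\ln\delta+2(1/\delta-\delta)X+O(X^2).$$

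The first two terms form a stable function whose real part is bounded below independently of $\zeta$. Lemma 2 gives the bound on $\gamma$.

Now take an $r$-factor design, and put $\psi=(1-\Omega^2)/(1+\Omega^2)^2$. The first two Fourier coefficients in Eq. (10) give

$$\int\frac{v\,d\Omega}{1+\Omega^2}\le\pi A',\qquad\int v\psi\,d\Omega=E+1. \tag{11}$$

Put $h=r\zeta$, and let $t\le1/252$ be a small absolute constant, fixed below. Since $A'\ge0$, we may enlarge $c_6$ and assume that $h\le t/2$.

Apply Lemma 4 in the variable $y=h\Omega$, with $\Lambda=7$ and $I=\int|g|\,dy/(1+y^2)$. Since $g$ is even,

$$|g(\Omega)-g(0)|\le c_7Ih^2\Omega^2\qquad(|\Omega|\le1/h).$$

The function $\psi$ has antiderivative $\Omega/(1+\Omega^2)$, and $\Omega^2|\psi|\le1$. Therefore

$$\int_{|\Omega|\le t/h}g\psi\,d\Omega\le\frac{2h}{t}|g(0)|+2c_7t\,hI.$$

For $|\Omega|>t/h\ge2$, we have $-\psi\ge1/(3\Omega^2)\ge h^2/(3(1+y^2))$. By the last claim of Lemma 4,

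$$\int_{|\Omega|>t/h}|g|\psi\,d\Omega\le-\frac{hI}{6}.$$

Use $v=g+e$ on the first range and $v\ge|g|-|e|$ on the second. Since $|\psi|\le1/(1+\Omega^2)$, Eq. (11) yields

$$E+1\le E+\frac{2h}{t}|g(0)|+\left(2c_7t-\frac16\right)hI.$$

Fix $t$ so that $2c_7t\le1/6$. Then $|g(0)|\ge t/(2h)$.

Finally, apply Lemma 4 in the variable $\Omega$ itself. We may again take $\Lambda=7$, because $h\le1$. With Eq. (11), this gives $|g(0)|\le63(\pi A'+E)$. Comparing the two bounds on $|g(0)|$ proves the theorem. ∎

**Remark 3.** The prescription of [1] uses four factors for $P_\zeta$. As $\zeta\to0$, its sensitivity peak therefore grows at least exponentially in $1/\zeta$, however the parameters and exponents are adjusted.

### 5.3 Plants with many zeros

**Theorem 5.** *For all $q\ge4$, $0<\zeta\le1$ and $r\ge1$, there is a plant $P\in\mathcal P(q,\zeta)$, of order at most $2q$, with $\gamma(P)>1$ and*

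$$\ln\gamma_r(P)\ge\left(1+\frac{c_8\,q^3}{(q+\zeta r)^2}\right)\ln\gamma(P).$$

**Proof:** *The plant.* Put $\nu=\lfloor q/4\rfloor$ and $n=2\nu$. For large $K$, put $A=K+n\ln K$. Let $R(X)$ be the Taylor polynomial of degree $n-1$ of

$$\exp\left(K\frac{1+X}{1-X}-A\right)=K^{-n}\exp\frac{2KX}{1-X}.$$

For fixed $n$ its coefficients are $O(1/K)$, so $|R|<1$ on $|X|\le1$ when $K$ is large. The classical formula

$$B(X)=\frac{R(X)+X^{2n}}{1+X^{2n}R(1/X)}$$

then defines a real Blaschke product of degree $2n$. It has $B(0)>0$ and $B(-1)=1$, and

$$\ln B=K\frac{1+X}{1-X}-A+O(X^n).$$

Let $P$ be given by Eq. (9). Its order is $4n\le2q$. Lemma 2, applied to $K(1+\varrho X)/(1-\varrho X)-A$ as $\varrho\uparrow1$, gives $\gamma(P)\le e^A$.

*Two test functions.* Take any stable stabilizing controller. The real part of $(1+X)/(1-X)$ is the Poisson integral of a unit mass at $X=1$. So Eq. (10) gives, for every real trigonometric polynomial $T$ of degree less than $n$ on $|X|=1$,

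$$\int\frac{vT\,d\Omega}{1+\Omega^2}=\pi K\,T(1)+(A'-A)\int\frac{T\,d\Omega}{1+\Omega^2}. \tag{12}$$

Put $\lambda=(\nu-1)/(\nu+1)$ and $y=\nu\Omega$, and choose

$$T_0=\nu(1-\lambda)^2\Big|\sum_{j=0}^{\nu-1}(\lambda X)^j\Big|^2,\qquad T_1=\frac\nu4|1-X|^2T_0^2.$$

Both have degree at most $2\nu-1<n$. Since $\lambda^\nu\le e^{-2}$, the function $\chi=|1-(\lambda X)^\nu|^2$ lies between $1/2$ and $2$. From $1-\lambda X=(1-\lambda)(1+iy)/(1+i\Omega)$ we find

$$\frac{T_0\,d\Omega}{1+\Omega^2}=\frac{\chi\,dy}{1+y^2},\qquad\frac{T_1\,d\Omega}{1+\Omega^2}=\frac{\chi^2y^2\,dy}{(1+y^2)^2},\qquad T_0(1)\ge\frac\nu2,\qquad T_1(1)=0.$$

Taking $T=T_1$ in Eq. (12) shows that $A'\ge A$. Hence $\gamma(P)=e^A>1$. The two choices of $T$ also give

$$\int\frac{v\,y^2\,dy}{(1+y^2)^2}\lesssim A'-A,\qquad\int\frac{v\,dy}{1+y^2}\ge\frac{\pi\nu K}{4}. \tag{13}$$

*The bound for a design.* Suppose that the controller is an $r$-factor design. Then $\int|e|\,dy/(1+y^2)\le\nu E$. In the variable $y$, Lemma 4 applies with $\Lambda=3+4r\zeta/\nu$. Its last claim implies

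$$\int\frac{|g|\,y^2\,dy}{(1+y^2)^2}\gtrsim\frac1{\Lambda^2}\int\frac{|g|\,dy}{1+y^2}.$$

Together with Eq. (13), this yields

$$A'-A+\nu E\gtrsim\frac{\nu}{\Lambda^2}\left(\frac{\pi K}4-E\right).$$

Now $E$ does not depend on $K$, and $A/K\to1$ as $K\to\infty$. For $K$ large in terms of $q$, $r$ and $\zeta$, every design therefore satisfies

$$\frac{A'}{A}-1\gtrsim\frac{\nu}{\Lambda^2}=\frac{\nu^3}{(3\nu+4r\zeta)^2}\gtrsim\frac{q^3}{(q+\zeta r)^2}.\qquad∎$$

**Remark 4.** Take $\zeta=1$, so that the RHP zeros are real, and take $r=q$. Theorem 5 then gives $\ln\gamma_q(P)\gtrsim q\ln\gamma(P)$. These plants have large $\gamma$, whereas those of Theorem 4 have bounded $\gamma$.

### 5.4 The bounds match

**Theorem 6.** *Let $q\ge4$ and $0<\zeta,\varepsilon\le1$. Let $r^*$ be the least $r\ge1$ such that $\gamma_r(P)\le\gamma(P)^{1+\varepsilon}$ for all $P\in\mathcal P(q,\zeta)$. Then*

$$\frac{q^{3/2}}{\zeta\sqrt\varepsilon}\lesssim r^*\lesssim\frac{q^{3/2}}{\zeta\sqrt\varepsilon}.$$

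**Proof:** The upper bound is Theorem 3. Theorem 5 gives

$$\zeta r^*\ge q\left(\sqrt{c_8q/\varepsilon}-1\right),$$

which proves the lower bound when $q/\varepsilon\ge4/c_8$. Otherwise $q^{3/2}/\sqrt\varepsilon$ is bounded by an absolute constant. In that case, use $\gamma_{r^*}(P_\zeta)\le c_4^2$ in Theorem 4 to obtain $\zeta r^*\gtrsim1$. ∎

## 6 Conclusions

The product form (1) stabilizes every plant with the PIP, at any relative degree. It needs only $\lfloor Q/2\rfloor+1$ factors, and for $Q\ge1$ and a prescribed factorization this is exact in the worst case.

On the class $\mathcal P(q,\zeta)$, the same form can also approach the best sensitivity of any stable controller. For $q\ge4$, the worst-case cost of relative accuracy $\varepsilon\le1$ in the logarithm of the peak is of order $q^{3/2}/(\zeta\sqrt\varepsilon)$ factors. Larger exponents, a better numerical search and a different choice of $\theta$ cannot reduce that order.

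We have not optimized the absolute constants or bounded the exponents. The joint trade-off between the number of factors and the controller order remains open.

## Appendix A: Proof of Lemma 3

The construction is a rational analogue of Jackson's kernel. The rate $M^{-2}$ is familiar from approximation by positive operators [11], and rational kernels of this kind go back to V. N. Rusak. Here we must keep the poles real and make the estimates uniform in the locations of the $z_i$.

### A.1 Choice of poles

We first locate the zeros of $w$. This is a case of Walsh's theorem on critical points of Blaschke products [12], and it has a short proof. In terms of $s=i\omega$,

$$\pi s\,p_z=\frac{\operatorname{Re}z}{|z|^2/s-s+2i\operatorname{Im}z}.$$

If $|\operatorname{Re}s|<\zeta|s|$, then for every $z=z_i$ the imaginary part of this denominator has the sign of $-\operatorname{Im}s$. So $w$ has no zero or pole there. Also $w(0)>0$. Hence the common denominator of $\mathcal U$ can be written as

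$$w(\omega)\prod_i(\omega^2+z_i^2)=\text{const}\cdot\prod_{j=1}^{q-1}|i\omega-\eta_j|^2,\qquad\operatorname{Re}\eta_j\ge\zeta|\eta_j|>0,$$

where the list of $\eta_j$ is closed under conjugation.

With $\zeta=1$, the same argument shows that any sum of kernels $p_t$, $t>0$, has a numerator made of factors $\omega^2+\eta^2$, $\eta>0$. Let $\eta_1^0,\dots,\eta_{q-1}^0$ be these numbers for $w_0=q^{-1}\sum_ip_{|z_i|}$.

List all the $|z_i|$, $|\eta_j|$ and $\eta_j^0$ as $t_1,\dots,t_{3q-2}$. Put

$$\phi=\sum_j\phi_j,\qquad\phi_j(\omega)=2\arctan\frac{\omega}{t_j},\qquad\Pi=\prod_j(\omega^2+t_j^2).$$

Then $\phi'=2\pi\sum_jp_{t_j}=\text{const}\cdot\Pi_1/\Pi$, where $\Pi_1$ is a product of $3q-3$ factors $\omega^2+\eta^2$. We take $\Pi_*=\Pi^{4M+2}\Pi_1^4$, which has at most $30Mq$ factors.

### A.2 Variation of $u$ and of the weight

If $\zeta'=\operatorname{Re}z/|z|\ge\zeta$, the function $W_z=(p_z+p_{\bar z})/(2p_{|z|})$ satisfies

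$$\frac1{W_z}=\frac1{\zeta'}\left(1-(1-\zeta'^2)\frac{4|z|^2\omega^2}{(\omega^2+|z|^2)^2}\right)\in\left[\zeta,\frac1\zeta\right]. \tag{14}$$

The lemma is trivial for $u=0$, so assume that $\sup u=1$. Choose $\omega_0\ge0$ with $u(\omega_0)\le(\zeta M)^{-2}$, and put

$$\Delta(\omega)=\left|\phi(|\omega|)-\phi(\omega_0)\right|.$$

By Eq. (14), $2\pi\sum_jp_{\eta_j}\le\phi'/\zeta$. Equation (2) therefore gives

$$u\le\frac{(1+M\Delta)^2}{(\zeta M)^2}. \tag{15}$$

Next let $W=w/w_0$. Then $W=\sum_i\alpha_iW_{z_i}$, where the functions $\alpha_i=p_{|z_i|}/(qw_0)$ are positive and sum to one.

Apply Eq. (2) to $1/W_{z_i}$, with $H=1/\zeta$ and $\beta\le2\phi'$. Since this function is at least $\zeta$, we get

$$W_{z_i}(\omega)\le(1+\Delta/\zeta)^2\,W_{z_i}(\omega_0).$$

Apply Eq. (2) also to $f(\omega)=\sum_i\alpha_i(\omega)W_{z_i}(\omega_0)$. It takes values in $[\zeta,1/\zeta]$ and has denominator $\prod_j(\omega^2+(\eta_j^0)^2)$, so $\beta\le\phi'$. This gives $f(\omega)\le(1+\Delta/\zeta)^2W(\omega_0)$.

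Together these show that $W(\omega)\le(1+\Delta/\zeta)^4W(\omega_0)$. The roles of $|\omega|$ and $\omega_0$ can be exchanged. Since $M\ge1/\zeta$,

$$(1+M\Delta)^{-4}\le\frac{W(\omega)}{W(\omega_0)}\le(1+M\Delta)^4. \tag{16}$$

### A.3 The kernel

Put $b=e^{iM\phi}=\prod_j\left(\frac{t_j+i\omega}{t_j-i\omega}\right)^M$ and

$$\kappa(\omega)=\frac{|b(\omega)-b(\omega_0)|^2}{M^2(\omega-\omega_0)^2\,\phi'(\omega)\,\phi'(\omega_0)}.$$

This is a rational function with denominator $\Pi^M\Pi_1$. With $\delta_j=\phi_j(\omega)-\phi_j(\omega_0)$, Cauchy-Schwarz gives

$$|\omega-\omega_0|\sqrt{\phi'(\omega)\phi'(\omega_0)}\ge\sum_j|\omega-\omega_0|\sqrt{\phi_j'(\omega)\phi_j'(\omega_0)}=2\sum_j\left|\sin\frac{\delta_j}2\right|.$$

The right side is at least $|b(\omega)-b(\omega_0)|/M$. For $\omega\ge0$ it is also at least $2\Delta/\pi$, because $|\delta_j|\le\pi$. Replacing $\omega\ge0$ by $-\omega$ does not decrease the left side. Hence, for all $\omega$,

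$$0\le\kappa\le\min\left(1,\frac{\pi^2}{M^2\Delta^2}\right). \tag{17}$$

A residue calculation gives the standard identity for finite Blaschke products,

$$\int\frac{|b(\omega)-b(\omega_0)|^2}{(\omega-\omega_0)^2}\,d\omega=2\pi|b'(\omega_0)|.$$

Thus $\int\kappa\,d\phi=2\pi/M$.

Each value of $\Delta$ is taken at most four times. By Eq. (17), the set where $M\Delta>4\pi$ therefore contributes at most $\pi/M$ to $\int\kappa\,d\phi$. Its complement has $d\phi$-measure at most $16\pi/M$. Hölder's inequality now gives

$$\int_{M\Delta\le4\pi}\kappa^4\,d\phi\ge\frac{\pi}{16^3M}. \tag{18}$$

Finally, set

$$v(\omega)=\left(\kappa(\omega)^4+\kappa(-\omega)^4\right)\frac{\phi'(\omega)}{w_0(\omega)}.$$

The function $\phi'/w_0$ is bounded and its denominator divides $\Pi^2$, so $v\in\mathcal K$. By Eqs. (16) and (18),

$$\langle v\rangle=2\int W\kappa^4\,d\phi\gtrsim\frac{W(\omega_0)}M.$$

By Eqs. (15) to (17), with $x=M\Delta$,

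$$\langle uv\rangle=2\int uW\kappa^4\,d\phi\le\frac{8W(\omega_0)}{M(\zeta M)^2}\int_0^\infty(1+x)^6\min\left(1,\frac{\pi^8}{x^8}\right)dx.$$

The last integral is finite. Dividing the two estimates proves Lemma 3. ∎
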